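# Bandwidth Scanning When Neither Rival Knows the Other's Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Scanner and an Invader each place a band in a frequency range, and the Invader is detected if the bands meet. Garnaev and Trappe showed that for known widths $x$ and $y$ the detection probability is $1/\lceil(1-y)/(x+y)\rceil$. We study the game in which the widths are independent and each rival knows only his own. If both widths have nonincreasing densities on $[0,1)$, the value is exactly $\bar x+\bar y-\bar x\bar y$, where bars denote means. We also solve exactly a class of games with positive minimal widths and a uniformly distributed Invader's width. Our main result concerns the narrow-band limit, for all priors whose supports are intervals, not both points, with positive minimal total width. There the formula for known widths holds for the mean widths, with rounding up replaced by the addition of an explicit number $\rho\in[0,1]$. This number is an alternating sum of squares that depends only on the means and the endpoints of the supports. Finally, for arbitrary priors, the ratio of the value to the average value with known widths lies between $1/1.691\ldots$ and $2$, and both bounds are sharp.

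## I. Introduction

A network that shares its spectrum has to watch for unauthorized users, but a receiver can examine only a part of the spectrum at once. The choice of that part is strategic, since an intruder will go where he is least likely to be heard.

Garnaev and Trappe [1], extending their work with Kung [2], modeled this conflict by two games. In the first, the widths of the scanned and invaded bands are known, and the rivals randomize over tilings of the range. In the second, they choose the widths, and the Scanner may be uncertain about the Invader's equipment. The first game is related to Ruckle's geometric games [3]. In that literature, Baston and Kikuta studied an infiltrator of given positive width [4] and an unknown number of infiltrators [5]. A deterministic problem of hitting targets of several possible shapes is treated in [6].

However, the optimal tiling in [1] depends on both widths. A Scanner who does not know the Invader's width cannot play it, and the Invader may be just as unsure about the Scanner's receiver. This paper asks what becomes of the first game when both widths are private. To our knowledge, this game has not been studied.

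Some of our tools are borrowed. The strategy in Theorem 1 comes from clipping a translation-invariant family of intervals to a window, a standard device of integral geometry [7]. Theorem 2 uses the joint mixability theorem of Wang and Wang [8]. Theorem 4 uses a superadditive function of the kind employed for bin packing by Lueker [9]. The constant $1.691\ldots$ and the knapsack inequality behind it are known from [10], [11].

Section II formulates the game. Section III gives exact equilibria, Section IV treats narrow bands, and Section V gives bounds for arbitrary priors. Sections VI and VII contain numerical illustrations and a discussion. The proofs are in the Appendix.

## II. Formulation of the scanning problem

### A. The game with private widths

The protected range is $[0,1]$. The Scanner's width $x$ and the Invader's width $y$ are drawn independently from priors $p$ and $q$ on $[0,1)$, with means $\bar x$ and $\bar y$. Each rival knows both priors and his own width, and places a closed band of that width in the range. The Scanner maximizes the probability that the bands meet, and the Invader minimizes it.

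A strategy is thus a probability measure on bands whose width marginal is the player's prior. The Scanner's strategies form a weakly compact convex set, and the payoff is bilinear and upper semicontinuous in his strategy. So the game has a value $V$ [12].

For known widths, Theorem 1 of [1] can be written as
$$P(x,y)=1\Big/\left\lceil\frac{1-y}{x+y}\right\rceil. \tag{1}$$
We put $P(0,0)=0$ and write $t_+=\max(t,0)$.

### B. Removing the Invader's minimal width

We may let the Scanner's band overhang the range, since sliding it inside loses nothing. Suppose that $y\ge y_1$ always. The bands $[t,t+x]$ and $[u,u+y]$ meet exactly when $[t-y_1,t+x]$ and $[u,u+y-y_1]$ do. The game is therefore equivalent to the one with
$$\text{widths } x+y_1 \text{ and } y-y_1 \text{ on the range } [0,1-y_1]. \tag{2}$$

## III. Exact equilibrium strategies

For a density $f$ on $[0,1)$, let
$$N(t)=\frac1{(1-t)^2}\int_t^1(1-\xi)f(\xi)\,d\xi .$$
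The *edge rule with threshold $\theta$* tells a player whose width is $t$ to act as follows.

(a) If $t<\theta$, place the band against one of the two edges of the range, each with probability $1/2$.

(b) If $t\ge\theta$, place it against each edge with probability $N(t)/f(t)$, and otherwise choose its position uniformly.

### A. Arbitrarily small widths

In the following case the staircase (1) disappears, and neither rival needs to know the other's prior.

**Theorem 1.** *Let $p$ and $q$ have nonincreasing densities on $[0,1)$. Then the edge rule with threshold $0$, applied to the player's own density, is optimal for each player, and*
$$V=\bar x+\bar y-\bar x\bar y .$$

### B. Positive minimal widths

Now let $x$ have a nonincreasing density on $[x_1,x_2]$. Let $y$ be uniform on $[y_1,y_2]$, where $y_1<y_2$ and $x_2+2y_1<1$. Apply (2) and rescale the range to length one. The widths become $X=(x+y_1)/(1-y_1)$ and a variable $Y$ that is uniform on $[0,c]$, with $c=(y_2-y_1)/(1-y_1)$.

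Let $f$ be the density of $X$. By continuity, the equation
$$\int_0^\theta f(t)\,dt=2\theta N(\theta) \tag{3}$$
has a root $\theta$ in the support of $X$. Put $\omega=\theta+(c-2\theta^2)/(2-c)$.

**Theorem 2.** *In this setting, suppose that $\theta\le\omega\le c<1/2$ and $\theta+\omega+c\le1$. (This holds, for example, if $c\le1/3$ and $\theta\le2c/5$.) Then the edge rule with threshold $\theta$ is optimal for the Scanner in the rescaled game, and*
$$V=1-(1-c/2)N(\theta).$$

The Invader's optimal strategy is constructed in the proof.

## IV. The value of the game for narrow bands

The rounding in (1) changes $1/P$ by less than one tile. The next theorem determines what replaces it when the widths are private.

Let the supports of $p$ and $q$ be the whole intervals $[x_1,x_2]$ and $[y_1,y_2]$ in $[0,\infty)$. Atoms are allowed. Let $r_0,r_1,\ldots$ run periodically through
$$\bar y-y_1,\qquad \bar x-x_1,\qquad y_2-\bar y,\qquad x_2-\bar x,$$
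and define
$$s_0=\bar x+\bar y,\qquad s_{j+1}=(s_j-r_j)_+,\qquad 
\rho=\frac{s_0^2-s_1^2+s_2^2-s_3^2+\cdots}{s_0^2}. \tag{4}$$

**Theorem 3.** *Suppose that $x_1+y_1>0$ and that the supports are not both single points. Let $V_\varepsilon$ be the value of the game with widths $\varepsilon x$ and $\varepsilon y$. Then, for fixed $p,q$ and $\varepsilon\to0$,*
$$\frac1{V_\varepsilon}=\frac{1-\varepsilon\bar y}{\varepsilon(\bar x+\bar y)}+\rho+o(1). \tag{5}$$

Formula (4) has a geometric reading. Divide a disc of radius $\bar x+\bar y$, from the outside in, into rings of thickness $r_0,r_1,\ldots$, and give them alternately to the Invader and the Scanner. Then $\rho$ is the Invader's share of the area.

In particular, $\rho=1$ if only the Invader's width is private, and $\rho=0$ if only the Scanner's is. When both are private, the rivals divide one tile between them.

## V. Bounds for arbitrary priors

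Averaging (1) over the priors gives the value $\mathbb E P$ of the game in which the widths are announced before the bands are placed. The following theorem shows how far $V$ can be from it. Let $u_1=1$, $u_{i+1}=u_i(u_i+1)$, and
$$H=\sum_{i\ge1}\frac1{u_i}=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$$

**Theorem 4.** *For all priors on $[0,1)$,*
$$\mathbb E P/H\le V\le2\,\mathbb E P .$$
*Each bound is guaranteed by a strategy that depends only on the player's own width. Neither constant can be improved.*

## VI. Numerical illustrations

We first use the ranges from the numerical section of [1], taking $x$ uniform on $[0.01,0.3]$ and $y$ uniform on $[0.039,0.3]$. Then $c\approx0.2716$, $\theta\approx0.0988$, $\omega\approx0.2447$ and $N(\theta)\approx0.8022$. Theorem 2 applies and gives $V\approx0.3068$.

Although these bands are not narrow, (5) without its error term gives $0.3101$. The linear approximation $\bar x+\bar y$ gives $0.3245$. The Scanner uses each edge of the rescaled range with probability about $0.198$, and always goes to an edge when $x$ is below about $0.056$.

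The table shows the effect of the supports when $\bar x=\bar y=2$.

| Support of $x$ | Support of $y$ | $\rho$ |
|---|---|---|
| $[1,3]$ | $\{2\}$ | $0$ |
| $[1,3]$ | $[1.5,2.5]$ | $27/64$ |
| $[1,3]$ | $[1,3]$ | $5/8$ |
| $[1.5,2.5]$ | $[1,3]$ | $3/4$ |
| $\{2\}$ | $[1,3]$ | $1$ |

## VII. Discussion

For narrow bands, the value of a private width is decided at the edges of the range. A chain of $k$ bands of each player has total length between $k(x_1+y_1)$ and $k(x_2+y_2)$. The strategies behind Theorem 3 keep a remnant of the tiling of [1] near each edge, until these ranges of lengths begin to overlap. Further inside they are uniform.

The error term in (5) is not claimed to be uniform over priors. The corresponding formula for supports with gaps remains open, as does the exact value for general priors. We have also not treated the second game of [1], in which the widths are chosen at a cost.

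## VIII. Appendix

### A. Proof of Theorem 1

**Lemma.** *Let $f$ vanish on $[0,w)$ and be nonincreasing on $[w,1)$, and let $\theta\in[w,1)$ satisfy (3). Then the edge rule is well defined. Its band misses any fixed $[u,v]\subseteq[0,1]$ with probability at most $N(\theta)(1-v+u)$, with equality if $\theta=0$.*

*Proof.* Monotonicity gives $2N(t)\le f(t)$ for $t\ge w$, so the rule is well defined. Also $-N'=(f-2N)/(1-t)$ almost everywhere.

Let $R$ be the right endpoint of the band. For $\theta\le u<1$,
$$\Pr(R<u)=\theta N(\theta)+\int_\theta^u\bigl[N(t)-N'(t)(u-t)\bigr]dt=uN(\theta).$$
This extends to $u=1$ by a limit. On $[w,\theta]$ we have $f\ge f(\theta)\ge2N(\theta)$. So for $w\le u<\theta$,
$$\Pr(R<u)=\theta N(\theta)-\tfrac12\int_u^\theta f\le uN(\theta).$$
For $u<w$ the probability is zero. By symmetry, the left endpoint exceeds $v$ with probability at most $(1-v)N(\theta)$. Adding the two bounds proves the lemma. ∎

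For $w=\theta=0$, the number $N(0)$ is one minus the mean width. So the Scanner's rule misses every band of width $y$ with probability $(1-\bar x)(1-y)$. The Invader's rule avoids every band of width $x$ with probability $(1-x)(1-\bar y)$. Averaging proves the theorem. ∎

### B. Proof of Theorem 2

By the lemma, the Scanner holds the miss probability to at most $N(\theta)(1-c/2)$.

For the Invader we use the following result of [8]. *Let $n$ distributions have monotone densities, all in the same direction, on supports $[a_i,b_i]$. Let $\sigma$ be the sum of their means and $\lambda=\max_i(b_i-a_i)$. They admit a coupling with constant sum if and only if*
$$\sum a_i+\lambda\le\sigma\le\sum b_i-\lambda .$$

Put
$$D=\frac1{1-\theta+\omega}=\frac{1-c/2}{1-\theta^2}\le1 .$$
Let $U$ and $U'$ be the distances from the Invader's band to the two edges, so that $U+Y+U'=1$. We will give each of them an atom $D\omega$ at $0$ and density $D$ on $[\theta,1]$. This is a probability law with mean $(1-c/2)/2$, so the three prescribed means sum to $1$.

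Each width $Y<\omega$ goes to each edge with probability $Dc<1/2$. After these bands are removed, the remaining laws of $U$ and $U'$ are uniform on $[\theta,1-\omega]$. The remaining law of $Y$ has density proportional to $1/c-2D\mathbf 1_{[0,\omega]}$, which is positive and nondecreasing on $[0,c]$.

The removed bands satisfy $U+Y+U'=1$, so the means of the remaining laws still sum to $1$. Here $\lambda=1-\theta-\omega$, and the condition of [8] reads
$$1-(\omega-\theta)\le1\le1+c-(\omega-\theta).$$
It holds by assumption, and the resulting coupling completes the strategy.

Any scanned band $[t,t+X]\subseteq[0,1]$ now misses with probability
$$D\min(t,1-\theta)+D\min(1-t-X,1-\theta)\ \ge\ D\min(1-X,1-\theta).$$
By (3), the expectation of the right side is
$$D\bigl[2\theta(1-\theta)+(1-\theta)^2\bigr]N(\theta)=(1-c/2)N(\theta).\qquad∎$$

### C. Proof of Theorem 3

Rescale by $1/\varepsilon$ and apply (2). This leaves the $r_j$ and $s:=\bar x+\bar y$ unchanged. In the new notation, $y_1=0$, $a:=x_1>0$, and the range is $[0,L]$ with $L\to\infty$. Claim (5) becomes $1/V=(L-\bar y)/s+\rho+o(1)$, that is,
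$$V=\frac sL-\frac{2J}{L^2}+o(L^{-2}),\qquad 2J:=\rho s^2-s\bar y. \tag{6}$$

Put
$$b=x_2+y_2,\quad \gamma=y_2-\bar y,\quad \delta=x_2-\bar x,\quad g_k=(k+1)a-kb .$$
Since $b>a$, there is a first index $K\ge1$ with $g_K\le0$. In (4) we have $s_1=\bar x$ and $s_{4k+2}=(g_k)_+$. Hence
$$J=\frac{\bar x\bar y}2+\sum_{k<K}\psi(g_k),$$
where
$$2\psi(g)=g^2-(g-\gamma)_+^2+(g-\gamma-\delta)_+^2-(g-y_2-\delta)_+^2 .$$

Let $d=\min\{\delta,(g-\gamma)_+\}$ and $e=\min\{\bar y,(g-\gamma-\delta)_+\}$. For $g\ge0$,
$$\psi(g)=\tfrac12\bigl[g^2-(g-y_2)^2+(d+y_2-g)_+^2\bigr]-\bar yd, \tag{7}$$
$$\psi(g)=\tfrac12\bigl[g^2-(g-\gamma-e)_+^2\bigr]-\delta e. \tag{8}$$
Indeed, all three expressions for $\psi$ are continuous and vanish at $0$. Each has derivative $g$, $\gamma$, $g-\delta$, $y_2$ on the four successive intervals cut out by $\gamma$, $\gamma+\delta$, $y_2+\delta$.

Write $d_k,e_k$ for the values of $d,e$ at $g_k$, and put $h_k=\sum_{j<k}d_j$ and $n_k=\sum_{j<k}e_j$. For $k\le K-2$ we have $g_k>b-a\ge y_2+\delta$, so $d_k=\delta$ and $e_k=\bar y$.

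We first construct unnormalized strategies on the half-line $[0,\infty)$, through the distribution functions of their left and right endpoints. All these functions vanish for $u<0$ and are nondecreasing and right-continuous.

**Step 1: the Scanner's endpoints.** For $k<K$ put
$$A_k(u)=\min(u,kb)-h_k,\qquad B_k(u)=\bar x+\min(u,kb+y_2)-h_k .$$
Put $A_K(u)=u-h_K$ and $B_K(u)=\bar x+u-h_K$. For $u\ge0$, let
$$F_r(u)=\max_{k\le K,\ ka\le u}A_k(u),\qquad F_l(u)=\max_{k\le K,\ ka\le u}B_k(u).$$
For $0\le y\le y_2$ we have $B_k(u+y)\ge A_k(u)+\bar x+y$. Therefore
$$F_l(u+y)-F_r(u)\ge\bar x+y\qquad(u\ge0,\ 0\le y\le y_2). \tag{9}$$

Next we show that
$$F_l(u-x_2)\le F_r(u)\le F_l(u-a). \tag{10}$$
The first inequality follows from $B_K(u-x_2)\le A_K(u)$ and, for $k<K$,
$$B_k(u-x_2)=\min(u,(k+1)b)-h_k-\delta\le A_{k+1}(u).$$
Here $ka\le u-x_2$ implies $(k+1)a\le u$, so $A_{k+1}$ is included in the maximum.

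For the second inequality, note that $A_0=0$ on $[0,\infty)$, and that for $1\le k\le K$,
$$B_{k-1}(u-a)\ge\min(u,kb-\delta)-h_{k-1}.$$
If $k<K$, the right side is at least $A_k(u)$. This remains true for $k=K$ when $u<(K+1)a=Kb+g_K$, provided that $g_K\le d_{K-1}-\delta$. The latter is clear if $d_{K-1}=\delta$. Otherwise it follows from $g_{K-1}\le\gamma+d_{K-1}$ and $b-a\ge\gamma+\delta$. Finally, for $u\ge(K+1)a$ use $B_K(u-a)\ge A_K(u)$. This proves (10).

For $1\le k<K$ and $u\ge ka$, both $A_k-A_{k-1}$ and $B_k-B_{k-1}$ are at least $g_{k-1}-y_2-\delta\ge0$. For $u\ge Ka$ we have $A_K-A_{K-1}\ge g_{K-1}-d_{K-1}\ge0$. Thus $F_l-F_r-\bar x$ equals

- $\min\{(u-kb)_+,\,y_2\}$ on $[ka,(k+1)a)$, for $k<K$;
- $\bigl(d_{K-1}-(u-(K-1)b-y_2)_+\bigr)_+$ on $[Ka,\infty)$.

The first has integral $\frac12[g_k^2-(g_k-y_2)_+^2]$. The second has integral $\frac12[(d+y_2-g)_+^2-(y_2-g)_+^2]$, evaluated at $g=g_{K-1}$. By (7),
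$$\bar y\Bigl(\frac{\bar x}2-h_K\Bigr)+\int_0^\infty(F_l-F_r-\bar x)\,du=J. \tag{11}$$

**Step 2: the Invader's endpoints.** Let $k(u)=\min\{K,\lfloor u/b\rfloor\}$. For $u\ge0$ put
$$\begin{aligned}
G_l(u)&=\bar y+n_k+\max\{u,(k+1)a\},&&k=k(u),\\
G_r(u)&=\max\{n_k+u,\ k(a+\bar y)\},&&k=k(u+x_2).
\end{aligned}$$
Then
$$G_l(t+x)-G_r(t)\le x+\bar y\qquad(t\in\mathbb R,\ a\le x\le x_2). \tag{12}$$
For $t\ge0$, take $k=k(t+x_2)\ge k(t+x)$. Since $n_k\le k\bar y$,
$$G_l(t+x)\le\bar y+x+n_k+\max(t,ka)\le\bar y+x+G_r(t).$$
For $t<0$ we have $t+x<b$, and so $G_l(t+x)\le\bar y+x$.

We also have
$$G_l(u-y_2)\le G_r(u)\le G_l(u). \tag{13}$$
To check this for $u\ge0$, let $k=k(u+x_2)$. If $k=0$, then $u<y_2$ and $G_r(u)=u$, so both inequalities hold.

If $k\ge1$, then $k(u)\ge k-1$, and hence $G_l(u)\ge k\bar y+\max(u,ka)\ge G_r(u)$. For the first inequality there are two cases.

- If $k(u-y_2)=k-1$, then $G_l(u-y_2)=\max\{n_{k-1}+u-\gamma,\ k(a+\bar y)\}\le G_r(u)$.
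- Otherwise $k=K$ and $u-y_2\ge Kb\ge(K+1)a$, so $G_l(u-y_2)=n_K+u-\gamma\le G_r(u)$.

On $[0,\infty)$, each of $G_l(u)-\bar y-u$ and $G_r(u)-u$ is a step function plus triangles that descend with slope $-1$. For each $k<K$:

- the first has a step $e_k$ at $(k+1)b$ and a triangle of height $g_k$ starting at $kb$;
- the second has a step $e_k$ at $(k+1)b-x_2$ and a triangle of height $(g_k-\gamma-e_k)_+$ starting there.

So the integral of their difference is $\sum_{k<K}\bigl[\frac12g_k^2-\frac12(g_k-\gamma-e_k)_+^2-x_2e_k\bigr]$. By (8),
$$\bar x\Bigl(\frac{\bar y}2+n_K\Bigr)+\int_0^\infty(G_l-G_r-\bar y)\,du=J. \tag{14}$$

**Step 3: measures on bands.** Describe a band by its midpoint $m$ and its width. For large $\alpha$, call the measure $dm\otimes p$ on $\{m\ge\alpha\}$ the *tail*. Subtract its endpoint distribution functions from $F_l$ and $F_r$.

On $(-\infty,\alpha-b/2]$ nothing changes. On $[\alpha-2b,\infty)$ the remainders equal, up to one common constant, the endpoint distribution functions of $dm\otimes p$ on $\{0\le m<\alpha\}$. So the remainders are nondecreasing, satisfy (10), and are eventually equal to the same constant.

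Pair their quantiles. By (10), this gives a finite measure of bounded support on bands with widths in $[a,x_2]$, which we call the *head*. Head and tail together have endpoint distribution functions $F_l,F_r$. The same construction, using $q$ and (13), gives a head and a tail for the Invader.

Give a Scanner's band the weight $x+\bar y$, and an Invader's band the weight $\bar x+y$. Define the *excess* of a measure as the total weight of its bands with $m<z$, minus $sz$. For large $z$ this does not depend on $z$.

Near $z$ the tail is symmetric under reflection in $z$. Hence the Scanner's bands with $m<z$ have mass $(F_l(z)+F_r(z))/2$ and total width $\int_0^z(F_l-F_r)$. The same holds for the Invader with $G_l,G_r$. By (11) and (14), both measures have excess $J$.

**Step 4: using only available widths.** The heads may use widths to which the priors give no mass. Fix a small $\eta>0$, and fix $\beta>\alpha$ exceeding all midpoints in the heads by more than $b$.

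Replace each width in a head by one drawn from the player's prior, conditioned to differ from it by less than $\eta a$. The supports are whole compact intervals, so the probabilities of these conditioning events are bounded away from zero. The new width marginal of the head is thus at most a constant times the prior.

Also move every midpoint, in head and tail, by
$$\phi_S(m)=m-\eta\min(m,\beta),\qquad \phi_I(m)=m+\eta\min(m,\beta)+\eta a,$$
for the Scanner and the Invader respectively. The Invader's bands stay in $[0,\infty)$. The new measures have the following properties.

**(S)** *Every band in $[0,\infty)$ of width $y\le y_2$ meets a mass at least $\bar x+y$ of the Scanner's bands.*

Write its midpoint as $\phi_S(m')$. Then $m'\ge y/2$, so (9) applies to the band $(m',y)$. Suppose an old band $(m,x)$ meets that band, so that $|m-m'|\le(x+y)/2$. In the tail, the width is unchanged and $\phi_S$ is $1$-Lipschitz. In the head, $\phi_S$ multiplies this distance by $1-\eta$, while the new width $x'$ satisfies $x'+y\ge(1-\eta)(x+y)$. In both cases the new bands meet.

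**(I)** *Every band of width $x\in[a,x_2]$ meets a mass at most $x+\bar y$ of the Invader's bands.*

Write its midpoint as $\phi_I(m')$, and suppose it meets the image of an old band $(m,y)$. Since $\phi_I$ does not decrease distances, $|m-m'|\le b/2$. In the head, both points therefore lie below $\beta$, and the new width $y'$ gives
$$|m-m'|\le\frac{x+y'}{2(1+\eta)}<\frac{x+y}2 .$$
In the tail, $|m-m'|\le(x+y)/2$, with equality only on a null set. By (12), the old bands with strict inequality have mass at most $x+\bar y$.

Each new measure has excess $J'=J+O(\eta)$. It consists of a tail starting at $\alpha'=\phi(\beta)$ and a finite part with midpoints below $\alpha'$. The width marginal $\pi$ of the finite part is at most $C$ times the prior, for some $C=C(\eta)$. Its total weight is $J'+s\alpha'$.

**Step 5: the finite range.** For large $L$, combine the finite part, its mirror image in $L/2$, and the tail restricted to $\alpha'\le m\le L-\alpha'$. By symmetry, (S) and (I) now hold on $[0,L]$. Put $\ell=L-2\alpha'$. In the middle part, replace the prior as follows.

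- For the Scanner, take $M=\ell$ and use $p_L=(Mp-2\pi)/\ell$. Then $0\le p_L\le p$ once $\ell\ge2C$.
- For the Invader, take $M=\ell+2C$ and use $q_L=(Mq-2\pi)/\ell$. Then $q_L\ge q$.

In each case the total width marginal is exactly $M$ times the prior, so division by $M$ gives a strategy.

In (S), the replacement removes a mass at most $\int(x+y)\,d(p-p_L)$, leaving at least $\int(x+y)\,dp_L$. In (I), it adds at most $\int(x+y)\,d(q_L-q)$, giving at most $\int(x+y)\,dq_L$. Averaging over the opponent's width, each player guarantees, from his side, the detection probability
$$\frac{Ms-2(J'+s\alpha')}{M\ell}=\frac sL-\frac{2J'}{L^2}+O_\eta(L^{-3}).$$
Letting $L\to\infty$ and then $\eta\to0$ proves (6). ∎

### D. Proof of Theorem 4

**Upper bound.** A uniformly placed Invader is detected with probability at most $\min\{1,(x+y)/(1-y)\}\le2P(x,y)$.

For sharpness, let $y=0$, and let $x$ be $1/n$ or $1-1/n$ with equal probabilities. The bands $[0,1/n]$ and $[1/n,1]$ guarantee $1/2$, whereas $\mathbb EP=1/4+1/(2n)$.

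**Lower bound.** Fix $x$. The band $[u,u+y]$ is detected exactly when the Scanner's right endpoint lies in $[u,u+x+y]\subseteq[0,1+x]$. After division by $1+x$, the Scanner chooses a point of $[0,1]$, and the Invader chooses a subinterval of length $z=(x+y)/(1+x)<1$. The case $z=0$ is trivial. Otherwise $P=w(z)$, where $w(z)=1/n$ for $1/(n+1)\le z<1/n$.

We recall the knapsack inequality of [10], [11]:
$$\sum_i z_i<\frac1{u_j}\quad\Longrightarrow\quad\sum_iw(z_i)\le\sum_{k\ge j}\frac1{u_k}.$$
It follows by induction on the number of terms. If some $z_i\ge1/(u_j+1)$, then $w(z_i)=1/u_j$ and the other terms sum to less than $1/u_{j+1}$. Otherwise $w(z_i)\le z_i\bigl(1+\frac1{u_j+1}\bigr)$ for all $i$, and the total is at most $1/u_j+1/u_{j+1}$.

For $0<t\le1$, let $\Phi(t)$ be the supremum of $\sum w(z_i)$ over finite families with $\sum z_i<t$. This function is nondecreasing and left-continuous. So $\mu([0,t))=\Phi(t)$ defines a measure on $[0,1)$ of mass at most $H$.

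For $0<u\le1-z$ we have $\mu([u,u+z])\ge\Phi(u+z)-\Phi(u)\ge w(z)$. Also $\mu([0,z])=\Phi(z+)\ge w(z)$. After normalization, $\mu$ detects every band of every width $y$ with probability at least $P(x,y)/H$.

For sharpness, take $z_i=1/(u_i+1)$ for $i\le n$. Fix a small $x>0$, and let the widths $y_i=(1+x)z_i-x$ be equally likely. Since $\sum z_i=1-1/u_{n+1}<1$, the Invader can assign disjoint rescaled intervals to his $n$ widths. Then $V\le1/n$, whereas $n\,\mathbb EP=\sum_{i\le n}1/u_i\to H$. ∎
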